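# A Short Proof of Polylogarithmic-Time Separable Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable Non-negative Matrix Factorization asks for the rows of a non-negative matrix, called anchors, whose conical hull contains all other rows. Chen, Li, Sun, Yuan and Zhang showed that, with sample access and a gap assumption, the anchors can be found in time polynomial in the rank, the condition number and the logarithm of the matrix size. Their proof simulates a quantum algorithm. We prove the same guarantee under a weaker assumption with a simpler algorithm: sample one small submatrix and run Gram–Schmidt with pivoting on it. The proof uses the Cauchy–Schwarz inequality, a union bound and the triangle inequality, and it has no approximation errors to track.

## 1 Introduction

In Non-negative Matrix Factorization (NMF), a matrix $A\in\mathbb R_{\ge0}^{m\times n}$ is to be written as a product of two non-negative matrices with small inner dimension $k$. The problem is NP-hard [Vav09], but it becomes tractable under the *separability assumption* [DS04, AGKM12]. This assumption says that every row of $A$ is a non-negative combination of $k$ particular rows, the *anchors*. Separable NMF (SNMF) is the problem of finding them.

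The main result of Chen, Li, Sun, Yuan and Zhang [CLS+19, Theorem 2] is that, in the matrix sample model, the anchors can be found with probability $1-\delta$ in time

$$\mathrm{poly}\left(k,\kappa,\log\tfrac1\delta,\log(mn)\right),\tag{1}$$

where $k$ is the rank and $\kappa$ is the condition number. This paper gives an elementary proof of that guarantee. The statement proved here differs from theirs in two ways.

- **The algorithm.** We replace their Fast Anchors Seeking (FAS) algorithm instead of reanalyzing it. The input model, the output, the success probability and the bound (1) are unchanged.
- **The assumption.** Their proof uses a gap assumption that their theorem statement omits. With no such assumption, (1) is false for every algorithm (Proposition 2). Our assumption follows from theirs. It also holds on *every* input for which FAS meets its claimed guarantee (Proposition 1), so no instance is lost.

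### 1.1 Related work

Divide-and-Conquer Anchoring [ZBT13] finds anchors as the extreme entries of random projections $A\beta$. Its quantum version [DLL+18] samples indices with probability proportional to $(A\beta)_i^2$ and keeps the most frequent one. The gap assumption originates there.

FAS simulates this sampling classically with the techniques of [Tan19]. Its analysis uses the low-rank approximation theorem of [FKV04] twice, together with approximately orthonormal bases, inner product estimation and rejection sampling. A four-term total variation estimate combines these, and two further cited results recover the anchors from the samples. The algorithm of [DHLT19] for general conical hull problems follows a similar plan, and [CGL+20] gives a general framework for such sampling primitives. We know of no earlier proof of (1) that avoids simulating the projections.

Our observation is that the projections need never be computed. A row that is likely to be sampled from *some* projection is also likely to be sampled by its norm, so a small sample of rows already contains all the anchors.

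The tools that complete the argument are known, and we prove each in the form needed.

- Lemma 1 is the standard comparison of squared norms with leverage scores. See [CCH+22] for its role in quantum-inspired algorithms.
- That norm sampling preserves rank is shown in [HH20] through matrix concentration. A dimension count suffices here.
- The last step is the Successive Projection Algorithm [ASG+01], and Lemma 3 follows its noiseless analysis in [GV14].

Reducing the dimension before seeking anchors appears in [BLRG14]. Sampling followed by pivoting is used for column subset selection in [BMD09, CY25].

### 1.2 Organizations

Section 2 fixes the notation, the model and the assumption. Section 3 gives the algorithm, proves the main theorem, and then examines the assumption. Section 4 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. The $i$th row and $j$th column of $A$ are $A_{(i)}$ and $A^{(j)}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The condition number is $\kappa=\sigma_{\max}/\sigma_{\min}$, the ratio of the extreme non-zero singular values. We take $m\ge2$ and $\log=\log_2$. With $k=\operatorname{rank}(A)$, put

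$$K=k\kappa^2,\qquad\text{so that}\qquad \|A\|_F^2\le k\sigma_{\max}^2=K\sigma_{\min}^2 .$$

As in [CLS+19], $k$ is both the rank and the number of anchors. Thus $A\in\mathbb R_{\ge0}^{m\times n}$ is *separable* if all its rows are non-negative combinations of $k$ anchor rows. The anchors span the row space, so they are linearly independent. The rows need not be normalized.

For $t\in[k]$, let $C_t$ be the set of indices of rows that are positive multiples of the $t$th anchor. To *return the indices of anchors* is to return one index from each $C_t$. If no anchor is repeated, each $C_t$ is a single index.

### 2.2 Sample Model

A non-zero vector $v$ defines the distribution $\mathcal D_v(i)=v_i^2/\|v\|^2$. The *matrix sample model* [CLS+19, Proposition 1] supports each of the following in time $O(\log(mn))$:

- reading an entry of $A$;
- drawing a row index from $p(i)=\|A_{(i)}\|^2/\|A\|_F^2$;
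- drawing a column index from $q(j)=\|A^{(j)}\|^2/\|A\|_F^2$.

It also provides the row, column and Frobenius norms, and samples from $\mathcal D_{A_{(i)}}$ and $\mathcal D_{A^{(j)}}$. Our algorithm does not use these. As in [CLS+19], arithmetic is exact and has unit cost.

### 2.3 Visible Anchors

The proof in [CLS+19] makes two assumptions on its random directions $\beta$; see Theorem 3 there and the two paragraphs after it. First, the two largest probabilities of each $\mathcal D_{A\beta}$ must satisfy

$$\mathcal D_{\max}-\mathcal D_{\mathrm{secmax}}>2\sqrt{2\log(4N/\delta)/N}+\epsilon,\qquad N=\log^2m,\tag{2}$$

where $\epsilon>0$ is the simulation error. Second, each anchor must be likely enough to be selected that it is the most probable index of one of these distributions. We need only the following.

**Definition 1 ($\lambda$-visible).** Let $0<\lambda\le1$. A separable matrix $A$ is *$\lambda$-visible* if for each $t\in[k]$ there is a non-zero vector $v=A\beta$ with $\mathcal D_v(C_t)\ge\lambda$.

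The right side of (2) exceeds $1/\sqrt N=1/\log m$, and hence so does $\mathcal D_{\max}$. So if each anchor is the most probable index for even one direction satisfying (2), then $A$ is $(1/\log m)$-visible. In particular, this holds under the assumptions of [CLS+19].

## 3 Sample-and-Pivot Algorithm

### 3.1 Description of Algorithm

The algorithm samples enough rows to include every anchor and enough columns to preserve the linear relations among the rows. It then solves the small instance exactly.

---

**Algorithm 1** Sample-and-Pivot

**Input:** a separable matrix $A$ in the matrix sample model, and $k,\kappa,\delta,\lambda$.

**Output:** the indices of anchors.

1. Set $c=\lceil K\ln(2k/\delta)\rceil$.
2. Independently draw $\lceil c/\lambda\rceil$ row indices from $p$ and $kc$ column indices from $q$. Call the resulting sets $S$ and $J$.
3. For each $i\in S$, restrict $A_{(i)}$ to $J$ and divide it by the sum of its entries. Call the result $b_i$, and set $z_i=b_i$.
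4. Repeat $k$ times:
   - Choose $l\in S$ maximizing $\|z_l\|$, output $l$, and set $z=z_l$.
   - Replace each $z_i$ by $z_i-\langle z_i,z\rangle z/\|z\|^2$.

The algorithm reports failure if it would divide by zero.

---

### 3.2 Analysis

**Theorem 1 (Main Result).** *Let $A\in\mathbb R_{\ge0}^{m\times n}$ be a $\lambda$-visible separable matrix in the matrix sample model, with rank $k$ and condition number $\kappa$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns the indices of anchors. Its running time is*

$$O\!\left(\lambda^{-1}k^3\kappa^4\log^2(2k/\delta)\,\bigl(k+\log(mn)\bigr)\right).$$

*Under the assumptions of [CLS+19] one may take $\lambda=1/\log m$, which gives the bound (1).*

#### Correctness

The first lemma shows that norm sampling dominates sampling from any projection.

**Lemma 1.** *Every non-zero $v$ in the column space of $A$ satisfies $\mathcal D_v(i)\le Kp(i)$ for all $i$. Every non-zero $w$ in the row space satisfies $\mathcal D_w(j)\le Kq(j)$ for all $j$.*

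*Proof.* Write $v=A\beta$ with $\beta$ in the row space, so that $\|v\|\ge\sigma_{\min}\|\beta\|$. By Cauchy–Schwarz,

$$\mathcal D_v(i)=\frac{\langle A_{(i)},\beta\rangle^2}{\|v\|^2}\le\frac{\|A_{(i)}\|^2}{\sigma_{\min}^2}\le Kp(i).$$

For the second claim, apply this to $A^T$. ∎

This one inequality controls both samples.

**Lemma 2.** *With probability at least $1-\delta$, both of the following hold:*

*(a) $S$ meets every $C_t$;*

*(b) no non-zero vector in the row space of $A$ vanishes on $J$.*

*Proof.* (a) Visibility and Lemma 1 give $p(C_t)\ge\lambda/K$. So $S$ misses $C_t$ with probability at most $e^{-c/K}\le\delta/(2k)$.

(b) Draw the columns in $k$ batches of size $c$. Let $W$ be the subspace of row-space vectors that vanish at all indices drawn so far. Initially $\dim W=k$. If $W\ne\{0\}$ at the start of a batch, fix a non-zero $w\in W$. Its support has $\mathcal D_w$-probability $1$, and hence $q$-probability at least $1/K$ by Lemma 1. Conditionally on the earlier batches, this batch misses the support with probability at most $e^{-c/K}\le\delta/(2k)$. Otherwise $w$ leaves $W$ and $\dim W$ drops. If no batch misses, then $W=\{0\}$ at the end.

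A union bound over these $2k$ failure events finishes the proof. ∎

The rest of the argument is deterministic.

**Lemma 3.** *If (a) and (b) hold, Algorithm 1 outputs one index from each $C_t$.*

*Proof.* By (b), restriction to $J$ is injective on the row space. Sampled rows are non-zero and non-negative, so Step 3 is well defined. Let $a_1,\dots,a_k$ be the anchors, restricted and normalized as in Step 3. They are linearly independent by injectivity. Separability gives

$$b_i=\sum_{t=1}^k f_{it}a_t,\qquad f_{it}\ge0,$$

and summing the entries on both sides gives $\sum_tf_{it}=1$. By injectivity again, $f_{it}=1$ if and only if $i\in C_t$.

We use induction on the rounds of Step 4. Suppose that one index has been output from $C_t$ for each $t$ in a set $T\subsetneq[k]$. Suppose also that $z_i=Pb_i$ for all $i\in S$, where $P$ is the orthogonal projector onto $\{a_t:t\in T\}^\perp$. This holds initially with $T=\emptyset$.

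The vectors $Pa_t$ with $t\in T$ vanish, and those with $t\notin T$ are linearly independent. Put $M=\max_{t\notin T}\|Pa_t\|>0$. For every $i\in S$,

$$\|z_i\|=\Bigl\|\sum_{t\notin T}f_{it}Pa_t\Bigr\|\le\sum_{t\notin T}f_{it}\|Pa_t\|\le M .$$

By (a), some $i\in S$ attains $M$, so both inequalities are equalities for the chosen index $l$. By linear independence, equality in the triangle inequality allows only one non-zero term, say that of $t\notin T$. The second equality then forces $f_{lt}=1$.

Hence $l\in C_t$ and $z=Pa_t\ne0$. The update replaces $P$ by $P-zz^T/\|z\|^2$, which is the projector for $T\cup\{t\}$. This completes the induction. ∎

#### Complexity and Success Probability

By Lemmas 2 and 3, the output is correct with probability at least $1-\delta$. The sampled submatrix has $O(kc^2/\lambda)$ entries. Sampling and reading it take time $O(kc^2\lambda^{-1}\log(mn))$, and each of the $k$ rounds takes time $O(kc^2/\lambda)$. Substituting $c=O(k\kappa^2\log(2k/\delta))$ gives the stated bound. The choice $\lambda=1/\log m$ was justified in Section 2.3. This proves Theorem 1. ∎

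### 3.3 Scope of the Assumption

The proof above does not use this subsection. We first show that visibility is necessary for FAS itself, however the assumptions of [CLS+19] are read.

**Proposition 1.** *Suppose that FAS, run on a separable matrix $A$, returns the indices of anchors within $\tau$ steps with probability at least $1-\delta$. Then $A$ is $\frac{1-\delta}{\tau}$-visible.*

*Proof.* FAS outputs only indices accepted by its rejection sampler [CLS+19, Algorithm 2]. The candidates are sampled from approximate left singular vectors, which are linear combinations of columns of $A$. So every output index was at some step drawn from a distribution $\mathcal D_v$ with $v$ in the column space.

Let $\mu_t$ be the maximum of $\mathcal D_v(C_t)$ over unit vectors $v$ in that space. Whatever the history, each such draw lands in $C_t$ with probability at most $\mu_t$. A union bound gives $1-\delta\le\tau\mu_t$ for each $t$. ∎

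Take $\tau$ to be the polynomial time bound claimed for FAS, with $\delta$ constant as in [CLS+19], and set $\lambda=(1-\delta)/\tau$. Algorithm 1 then needs only the inputs of FAS, and it achieves (1) on every instance where FAS does.

Next we show that some assumption is needed by every algorithm.

**Proposition 2.** *Let $m$ be a multiple of $4$. Suppose an algorithm finds the anchors, with probability at least $1/2$, of every separable $m\times2$ matrix with unit row sums, $k=2$ and $\kappa=7/5$. Then it needs at least $m/8-1$ operations of the sample model in the worst case.*

*Proof.* Use rows of the form $\frac1{14}(7+x,\,7-x)$, arranged in $m/4$ blocks of four. One uniformly random block is special and has $x=7,-7,1,-1$. All the others have $x=5,-5,5,-5$. The anchors are the rows $(1,0)$ and $(0,1)$ of the special block.

Every block has $\sum x=0$ and $\sum x^2=100$, so every block contributes the same matrix

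$$\frac1{196}\begin{pmatrix}296&96\\96&296\end{pmatrix}$$

to $A^TA$. Thus $\kappa^2=392/200=49/25$. The column norms, $\|A\|_F$ and $q$ do not depend on which block is special. A sample from $p$ or from a column can be produced by opening a uniformly random block and sampling inside it. All remaining operations concern a single row.

Each operation can therefore be simulated by opening at most one block. If we also open the block of the first output index, a successful run of $\tau$ operations finds the special block within $\tau+1$ openings. The ordinary blocks are identical, so this has probability at most $4(\tau+1)/m$. Hence $\tau\ge m/8-1$. ∎

**Remark (more anchors than the rank).** The method also applies if the anchors are allowed to outnumber the rank. As in [CLS+19], let every row be a convex combination of anchors. Assume the gap condition in the following form: each anchor $i$ has a unit vector $v=A\beta$ with $v_i>0$ and $v_i^2-v_j^2\ge\lambda$ for all $j\ne i$. Then $v_i-v_j\ge\lambda/2$. By Lemma 1 there are at most $K/\lambda$ anchors, so Lemma 2 holds with $c=\lceil K\ln(2K/(\lambda\delta))\rceil$.

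Let the columns of $Q$ be an orthonormal basis for the column space of the sampled submatrix, and let $u_j$, $j\in S$, be the rows of $Q$. By (b), the columns in $J$ span the column space of $A$. So the restriction of $v$ to $S$ equals $Qx$ for some $\|x\|\le1$. For all $j\in S\setminus\{i\}$ we get

$$\langle x,u_i-u_j\rangle\ge\lambda/2,\qquad \|u_i-u_j\|\le\sqrt2 .$$

The perceptron theorem [Nov62] concerns vectors of norm at most $\rho$ that all have inner product at least $\gamma>0$ with some vector of norm at most $1$. It states that the perceptron finds a vector having positive inner product with all of them within $(\rho/\gamma)^2$ updates. For an anchor $i$, it therefore succeeds on the vectors $u_i-u_j$ within $8/\lambda^2$ updates. For a non-anchor $i$ it cannot succeed, because by (a) $u_i$ is a convex combination of the other $u_j$. Running this test for each $i\in S$ in place of Steps 3 and 4 finds all anchors in time $\mathrm{poly}(k,\kappa,1/\lambda,\log\frac1\delta,\log(mn))$.

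## 4 Conclusion

The gap assumption behind the quantum-inspired algorithm for SNMF forces each anchor to carry a noticeable share of $\|A\|_F^2$. Norm sampling therefore reduces the problem exactly to a small instance, which pivoted Gram–Schmidt solves. Like the theorem of [CLS+19], the result concerns exactly separable matrices. Noisy inputs would require a quantitative version of Lemma 2(b), which we have not pursued.

## References

[AGKM12] S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC 2012.

[ASG+01] M. C. U. Araújo, T. C. B. Saldanha, R. K. H. Galvão, T. Yoneyama, H. C. Chame, V. Visani. The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. *Chemometrics and Intelligent Laboratory Systems* 57, 2001.

[BLRG14] A. R. Benson, J. D. Lee, B. Rajwa, D. F. Gleich. Scalable methods for nonnegative matrix factorizations of near-separable tall-and-skinny matrices. NIPS 2014. arXiv:1402.6964.

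[BMD09] C. Boutsidis, M. W. Mahoney, P. Drineas. An improved approximation algorithm for the column subset selection problem. SODA 2009.

[CCH+22] N. Chepurko, K. L. Clarkson, L. Horesh, H. Lin, D. P. Woodruff. Quantum-inspired algorithms from randomized numerical linear algebra. ICML 2022. arXiv:2011.04125.

[CGL+20] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. STOC 2020. arXiv:1910.06151.

[CLS+19] Z. Chen, Y. Li, X. Sun, P. Yuan, J. Zhang. A quantum-inspired classical algorithm for separable non-negative matrix factorization. IJCAI 2019, 4511–4517. Numbering follows arXiv:1907.05568.

[CY25] A. Cortinovis, L. Ying. A sublinear-time randomized algorithm for column and row subset selection based on strong rank-revealing QR factorizations. *SIAM J. Matrix Anal. Appl.* 46(1):22–44, 2025.

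[DHLT19] Y. Du, M.-H. Hsieh, T. Liu, D. Tao. A quantum-inspired algorithm for general minimum conical hull problems. arXiv:1907.06814, 2019.

[DLL+18] Y. Du, T. Liu, Y. Li, R. Duan, D. Tao. Quantum divide-and-conquer anchoring for separable non-negative matrix factorization. IJCAI 2018. arXiv:1802.07828.

[DS04] D. Donoho, V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *Advances in Neural Information Processing Systems* 16, 2004.

[FKV04] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51(6), 2004.

[GV14] N. Gillis, S. A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 36(4), 2014. arXiv:1208.1237.

[HH20] K. Hamm, L. Huang. Stability of sampling for CUR decompositions. arXiv:2001.02774, 2020.

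[Nov62] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[Tan19] E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.

[Vav09] S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.* 20(3):1364–1377, 2009.

[ZBT13] T. Zhou, W. Bian, D. Tao. Divide-and-conquer anchoring for near-separable nonnegative matrix factorization and completion in high dimensions. ICDM 2013, 917–926.
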